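# A Short Proof that the Planar K-Median Problem is NP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Papadimitriou proved that it is NP-complete to decide whether $K$ of $n$ given integer points in the plane can be chosen as medians so that the total distance from the points to their nearest medians is within a given limit. Here $K$ is part of the input and distances are rounded down to integers. We give a short proof by a direct reduction from vertex cover in arbitrary graphs. It uses distinct, unweighted points with coordinates $O(n^2)$, and no planar embedding. The same point set shows that the problem with unrounded Euclidean distances is NP-hard.

KEY WORDS: K-median problem, NP-completeness, vertex cover, grid tiling.

## 1. Introduction

This paper concerns the following location problem. There are $n$ customers at given points of the plane, and $K$ of them are to be designated *medians*. Each customer travels to the nearest median, and the total distance travelled is to be minimized. This is the *$K$-median problem*.

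Kariv and Hakimi [KH] showed that the problem is NP-hard for distances induced by a graph. Fisher and Hochbaum [FH] conjectured that it remains so in the plane, and Papadimitriou [Pa, Theorem 1] proved their conjecture. His reduction starts from exact cover. It uses rows of points that have two nearly equally good solutions, connecting gadgets between the rows, weights of several orders of magnitude, and a final scaling and rounding. Megiddo and Supowit [MeS] treated the variant in which medians may lie anywhere in the plane, by a reduction from 3-satisfiability. The hardness proofs for the related $k$-means problem in [MNV] and [BBFMX, Appendix A] go through planar satisfiability or grid embeddings.

Papadimitriou's theorem can also be deduced from the NP-completeness of domination in induced subgraphs of the square grid, due to Clark, Colbourn and Johnson [CCJ]. After the grid is scaled by 3, a set of $K$ medians costs $3(n-K)$ exactly when it is dominating. (See [FGIPS] for this familiar argument in graph metrics.) The deduction is brief, but it leaves the work to the theorem on grids, which needs both the hardness of a planar graph problem and a method for drawing planar graphs in the grid.

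In Section 2 we give a proof that assumes only the NP-completeness of vertex cover [Ka]. We lay out the incidence matrix of the graph in the plane. Each entry becomes two or four corners of a small square, and one more point is placed midway between neighboring squares. A count shows that every square must receive one median, after which the cost is given by an exact formula. The horizontal and vertical positions of a median act independently, so rows and columns cross at an ordinary four-point square. In Section 3 we remove the rounding of distances, and Section 4 contains some remarks.

Several ideas come from earlier work. An arrangement in rows and columns already appears in [Pa]. Letting the two coordinates of a small displacement carry two values across a grid is the *grid tiling* method of Marx [Ma], in the version with inequalities of Marx and Sidiropoulos [MaS]. The work closest to ours in technique is that of Cohen-Addad, de Mesmay, Rotenberg and Roytman [CMRR]. They apply grid tiling to the planar $K$-median problem with penalties and a separate set of candidate medians. In higher dimensions they encode vertex cover by customers that have two nearby candidates. What we add is a two-valued tiling whose least number of violations is the vertex cover number, and a realization of it in which a single point tests each inequality.

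## 2. NP-completeness

We use the formulation of [Pa]. For points $p,q$ with integer coordinates let $\mathrm{dist}(p,q)=\lfloor\|p-q\|\rfloor$, where $\|\cdot\|$ is the Euclidean norm. The *cost* of a set $M$ of medians for $P$ is

$$C(M)=\sum_{p\in P}\ \min_{m\in M}\mathrm{dist}(p,m).$$

**K-MEDIAN**

"Given a multiset $P$ of $n$ points of $\mathbb Z^2$ and integers $K$ and $L$, does some $M\subseteq P$ with $|M|=K$ have $C(M)\le L$?"

**Theorem 1** K-MEDIAN is NP-complete. It remains so when the points are distinct and the coordinates and $L$ are $O(n^2)$.

**Proof** Integer parts of square roots can be computed in polynomial time, so the problem is in NP. We reduce to it the following problem, which is NP-complete [Ka].

**VERTEX COVER**

"Given a graph $G$ with vertices $1,\dots,r$ and edges $e_1,\dots,e_s$, and an integer $k$, is there a set of at most $k$ vertices that meets every edge?"

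We may assume that $s\ge1$ and $0\le k\le r$.

We first restate this question in terms of signs. For each row $i=1,\dots,r$ and column $j=0,\dots,s$, let $S_{ij}$ be the set of pairs $(x,y)\in\{-1,+1\}^2$ satisfying

$$\begin{cases}
x=-1 & \text{if } j=0,\\
y=x & \text{if } j\ge 1 \text{ and } i \text{ is the smaller endpoint of } e_j,\\
y=-x & \text{if } j\ge 1 \text{ and } i \text{ is the larger endpoint of } e_j,\\
\text{no condition} & \text{otherwise.}
\end{cases}$$

A *selection* picks a pair $(x_{ij},y_{ij})$ from each $S_{ij}$. We read the $x$'s along the rows and the $y$'s along the columns, and call a step from $-1$ to $+1$ a *rise*. Thus row $i$ has a rise wherever $(x_{i,j-1},x_{ij})=(-1,+1)$, and column $j$ has one wherever $(y_{i-1,j},y_{ij})=(-1,+1)$.

**Lemma 1** $G$ has a vertex cover of size at most $k$ iff some selection has at most $k$ rises.

**Proof** Let $U$ be a vertex cover. Pick $(-1,-1)$ throughout column 0. For $j\ge1$ put $x_{ij}=+1$ if $i\in U$ and $x_{ij}=-1$ otherwise. If $e_j=\{u,v\}$ with $u<v$, put $y_{ij}=x_{uj}$ for $i<v$ and $y_{ij}=-x_{vj}$ for $i\ge v$. This is a selection. The rows in $U$ have one rise each, and the other rows and column 0 have none. A rise in column $j\ge1$ would require $x_{uj}=x_{vj}=-1$, which is impossible because $U$ meets $e_j$. So there are exactly $|U|$ rises.

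Conversely, take a selection with at most $k$ rises. Form a set $U$ by taking the vertex $i$ for each row $i$ with a rise, and one endpoint of $e_j$ for each column $j\ge1$ with a rise. Then $|U|\le k$. Suppose that $U$ misses $e_j=\{u,v\}$, where $u<v$. Rows $u$ and $v$ begin with $-1$ and have no rise, so $x_{uj}=x_{vj}=-1$. Hence $y_{uj}=-1$ and $y_{vj}=+1$. Column $j$ therefore has a rise, and $U$ contains an endpoint of $e_j$, a contradiction. $\square$

We now construct the instance. Let

$$K=r(s+1),\qquad D=10K,\qquad c_{ij}=(2Dj,\,2Di).$$

The set $P$ consists of the following points (Figure 1).

- The points of the $K$ *blocks* $B_{ij}=c_{ij}+S_{ij}$.
- The *connectors*: for every two centers $c_{ij}$ that are consecutive in a row or a column, the point midway between them.

```
          j=0         j=1         j=2

         *   .       *   .       *   .
  i=3            o           o
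         *   .       .   *       .   *

           o           o           o

         *   .       *   *       .   *
  i=2            o           o
         *   .       *   *       *   .

           o           o           o

         *   .       .   *       *   *
  i=1            o           o
         *   .       *   .       *   *
```

*Figure 1. The instance for $e_1=\{1,3\}$, $e_2=\{2,3\}$, not to scale. Stars are block points, circles are connectors, and dots are unused corners.*

Let $t$ be the number of connectors, so that $t<2K$. Put $F=2\sum_{i,j}(|S_{ij}|-1)\le6K$, and set

$$L=F+t(D-1)+2k.$$

The instance can be built in polynomial time. Its points are distinct, and its coordinates and $L$ are $O(K^2)$, hence $O(n^2)$.

By a *part* of $P$ we mean a block or a single connector. The centers and connectors are distinct points of $D\mathbb Z^2$, the centers lie in $2D\mathbb Z^2$, and each block point differs from its center by 1 in each coordinate. Consequently,

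$$\text{points in different parts differ by at least } D-1 \text{ in some coordinate.}\tag{1}$$

Call a set of $K$ medians *regular* if it has one point in every block. Regular sets correspond to selections: the median in $B_{ij}$ is $c_{ij}+(x_{ij},y_{ij})$.

**Lemma 2** If $M\subseteq P$ has $K$ points and is not regular, then $C(M)\ge(t+1)(D-1)$.

**Proof** Let $h\ge1$ be the number of blocks without a median. The other blocks contain at least $K-h$ medians, so at most $h$ connectors are medians. Each block has at least two points. Hence at least $2h+(t-h)\ge t+1$ points lie in parts without a median, and by (1) each of them costs at least $D-1$. $\square$

**Lemma 3** If $M$ is regular and its selection has $\rho$ rises, then $C(M)=F+t(D-1)+2\rho$.

**Proof** Any two points of one block are at distance $2=\lfloor2\sqrt2\rfloor$. By (1), each block point is served by the median of its own block, so the block points cost $F$ in all.

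Let $z$ be the connector between $c_{i,j-1}$ and $c_{ij}$. The medians of these two blocks are

$$z+(-D+x_{i,j-1},\ \pm1)\qquad\text{and}\qquad z+(D+x_{ij},\ \pm1).$$

Since $\lfloor\sqrt{w^2+1}\rfloor=w$ for every positive integer $w$, their distances from $z$ are $D-x_{i,j-1}$ and $D+x_{ij}$. Every other center differs from $z$ by at least $2D$ in some coordinate, so every other median is at distance at least $2D-1>D+1$. Thus $z$ costs $D+1$ if $(x_{i,j-1},x_{ij})=(-1,+1)$, and $D-1$ otherwise.

The same argument, with the coordinates exchanged, applies to a connector in a column. So every connector costs $D-1$, plus 2 if it is at a rise. $\square$

We have $F+2k\le8K<D-1$, and so $L<(t+1)(D-1)$. By Lemma 2, only a regular set can cost at most $L$. By Lemma 3, a regular set does so iff its selection has at most $k$ rises. By Lemma 1, such a selection exists iff $G$ has a vertex cover of size at most $k$. This proves Theorem 1. $\square$

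As in [Pa], padding extends the theorem to prescribed rates of growth of $K$. Repeated points are allowed here.

**Corollary** Let $\kappa:\mathbb N\to\mathbb N$ be computable in polynomial time, with $\min(\kappa(n),\,n-\kappa(n))=\Omega(n^\epsilon)$ for some $\epsilon>0$. Then K-MEDIAN restricted to instances with $K=\kappa(n)$ is NP-complete.

**Proof** Take an instance $(P,K,L)$ constructed above, with $n>K$ points. Choose $N$, polynomial in $n$, such that $\kappa(N)\ge n$ and $N-\kappa(N)\ge n$. Take $\kappa(N)-K$ new integer sites, at distance at least $L+1$ from each other and from $P$. Distribute $N-n$ new points among them, with at least one on each site. This is possible because $N-n\ge\kappa(N)-K\ge1$. Ask for $\kappa(N)$ medians of cost at most $L$.

A solution of the old instance extends to the new one by placing a median on each site. Conversely, a solution of the new instance must have a median on each site, and must serve $P$ from the at most $K$ medians that lie in $P$. Completing these to exactly $K$ points of $P$ does not increase the cost. $\square$

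## 3. The Unrounded Case

Rounding puts the problem in NP, but the hardness does not depend on it. In this section costs are measured with $\|p-q\|$.

**Theorem 2** With unrounded Euclidean distances, K-MEDIAN is NP-hard, even when the points are distinct and the coordinates and the integer limit are $O(n^2)$.

**Proof** Keep $P$ and $K$, and note that $K\ge4$. Lemma 2 uses only (1), so it still holds.

In a regular solution the points of a block cost $2$, $2\sqrt2$ or $4+2\sqrt2$ in total, according to the shape of the block. By symmetry this does not depend on which point is the median. Let $F'<7K$ be the sum of these costs, and put

$$a=\sqrt{(D-1)^2+1},\qquad b=\sqrt{(D+1)^2+1}.$$

Since $b<2D-1$, the proof of Lemma 3 shows that a connector costs $b$ at a rise and $a$ elsewhere. A regular set with $\rho$ rises therefore costs

$$F'+ta+(b-a)\rho .$$

Let $T$ be the value of this expression at $\rho=k$. By approximating $\sqrt2$, $a$ and $b$ to $O(\log K)$ binary places, we can compute an integer $L'$ with $T\le L'<T+\frac32$.

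From $a<D-1+\frac1{2(D-1)}$ we obtain $b-a>\frac32$ and $ta<t(D-1)+1$. The first inequality shows that a regular set costs at most $L'$ iff $\rho\le k$. The triangle inequality gives $b-a\le2$, so

$$L'<7K+t(D-1)+1+2K+\tfrac32<(t+1)(D-1),$$

where the last step uses $D=10K$ and $K\ge4$. Lemma 2 thus excludes all sets that are not regular, and Lemma 1 completes the proof. $\square$

## 4. Discussion

The reduction rests on two symmetries. All points of a block serve that block equally well, and the distance from a median to an adjacent connector depends on only one of the median's two signs. The first removes the need for weights, and the second removes the need for a planar source problem.

The argument requires medians to be input points, since an unrestricted median could move to the center of its square. For that variant see [MeS]. We make no claim that the unrounded problem is in NP, and we have not addressed the probabilistic analysis of heuristics that occupies the rest of [Pa].
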